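# Long linear relations of colored Gaussian cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear forms in the vanishing ideal of a uniformly colored Gaussian cycle are spanned by binomials, and Göbel and Misra studied the binomials that occur for other colorings. We determine how long the linear generators can be forced to be once a second vertex color is allowed. For $n$-cycles with one edge color and two vertex colors, the number of terms needed in the worst case is $n^2/4+O(n)$ for odd $n$ and $n^2/8+O(n)$ for even $n$. For all large $n$, the long generator in our construction also needs a coefficient of size at least $1.15^n$ when it is written over the integers. The relations responsible for this have the entries of a frieze pattern as their coefficients.

## 1. Introduction

A Gaussian graphical model prescribes zeros in the concentration matrix of a normal distribution. In [6], Højsgaard and Lauritzen refined these models by coloring the graph, so that vertices or edges of one color share a parameter. The polynomials that vanish on the covariance matrices of the model of a colored graph $\mathcal G$ form its vanishing ideal $I_{\mathcal G}$. The linear forms in this ideal, called its *linear part*, matter in computations because each of them eliminates a variable.

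In [11], Sturmfels and Uhler computed such ideals for colored $4$-cycles. In [4], Davies and Marigliano proved that the linear part for a uniformly colored cycle is spanned by binomials that come from graph symmetries. For other colorings of the $5$-cycle they found generators with four and six terms. They conjectured that all linear binomials of colored cycles come from symmetries, and asked for a description of the whole linear part [4, Question 4.3]. In [5], Göbel and Misra confirmed the conjecture for lengths $3$, $5$ and $7$ and disproved it in general. They then considered restricted colorings, in particular odd cycles with a single edge color.

We ask how far a description by binomials can be extended to the whole linear part if longer forms are admitted. Let $s(\mathcal G)$ be the least $s$ such that the linear part of $I_{\mathcal G}$ is spanned by forms with at most $s$ terms. Call a cycle *two-colored* if it has one edge color and exactly two vertex colors. This class is one color away from the uniform case, where $s(\mathcal G)=2$.

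**Theorem 1.1.** *The maximum of $s(\mathcal G)$ over all two-colored $n$-cycles is $n^2/4+O(n)$ for odd $n$ and $n^2/8+O(n)$ for even $n$.*

There are only $\binom{n+1}{2}$ covariances. So for odd $n$, prime or not, a single generator can be forced to involve asymptotically half of them, and the maximum over all colorings is $\Theta(n^2)$. The upper bound is a dimension count. The lower bound follows from a stronger statement.

**Theorem 1.2.** *There is a constant $c_0$ such that, for every sufficiently large $n$, some two-colored $n$-cycle $\mathcal G_n$ without nontrivial symmetry has the following property. Every spanning set of the linear part of $I_{\mathcal G_n}$ contains a form $\ell$ such that*

1. *$\ell$ has at least $n^2/4-c_0n$ terms if $n$ is odd, and at least $n^2/8-c_0n$ terms if $n$ is even;*
2. *if the coefficients of $\ell$ are integers, then one of them has absolute value at least $1.15^n$.*

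In particular, every homogeneous generating set of $I_{\mathcal G_n}$ contains such a form.

The starting point is that one real matrix of corank two in the linear space of the model already produces a linear relation on the whole model. Its coefficients are entries of a frieze pattern in the sense of Coxeter [2]. Such matrices are known as quiddity cycles in the theory of friezes [3, 9] and as closed gaps in spectral theory [1]. Most of our work goes into showing that the resulting relation cannot be shortened by adding other relations.

Section 2 fixes notation and proves the upper bound. In Section 3 we introduce the frieze relations and express the coefficients of a relation as sums of residues. Section 4 constructs the cycles $\mathcal G_n$ and proves both theorems. Section 5 lists some remaining questions.

## 2. Preliminaries

**Two-colored cycles:** The vertices are $1,\dots,n$, taken modulo $n$, and their colors are red and blue. We record the coloring as a word $w$ in the letters $\mathsf a$ (red) and $\mathsf b$ (blue). A *run* is a maximal interval of one color. Let $H$ be the adjacency matrix, let $P$ be the diagonal projection onto the red vertices, and put $Q=I-P$. Since $I_{\mathcal G}$ is homogeneous, we may set the edge parameter to $-1$. The concentration matrix is then
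$$K(a,b)=aP+bQ-H=bI+L(a-b),\qquad\text{where } L(t)=tP-H.$$

We write a linear form as $\frac12\operatorname{tr}(C\Sigma)$ with $C$ real and symmetric, so that $C_{ij}$ is the coefficient of $\sigma_{ij}$ for $i\ne j$. The form lies in $I_{\mathcal G}$ exactly when $\operatorname{tr}(CK(a,b)^{-1})$ vanishes identically. In that case we call $C$ a *relation*. Expanding in powers of $1/b$ turns the condition into
$$\operatorname{tr}\big(C\,L(t)^k\big)=0\quad\text{for all } t \text{ and all } k\ge0.\tag{2.1}$$

**Proposition 2.1.** *Every two-colored $n$-cycle satisfies $s(\mathcal G)\le (n+2)^2/4$. If $n$ is even, then $s(\mathcal G)\le (n+2)^2/8+2$.*

*Proof.* The relations are the linear dependencies among the entries of the adjugate of $K(a,b)$. The dependencies in a family of rank $r$ are spanned by those with at most $r+1$ terms. Suppose there are $n_1$ red and $n_2$ blue vertices. The entries involve only monomials $a^kb^l$ with $k\le n_1$, $l\le n_2$ and $k+l<n$. Hence $r+1\le(n_1+1)(n_2+1)\le(n+2)^2/4$.

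For even $n$, conjugation by $\operatorname{diag}((-1)^i)$ takes $K(a,b)$ to $-K(-a,-b)$. So each entry of the adjugate is an even or an odd polynomial. The dependencies split accordingly, and each of the two families has rank at most $\lceil (n_1+1)(n_2+1)/2\rceil$. ∎

**Example 2.2.** Consider $w=\mathsf{aba\,aba\,abb}$. The Schur complement of $K$ on the vertices $3,6,9$ has equal off-diagonal entries, and its first two diagonal entries agree. Thus $\sigma_{33}-\sigma_{66}\in I_{\mathcal G}$. There is no nontrivial symmetry, because the only run $\mathsf{bb}$ lies between red runs of different lengths. So Theorem 1.2 of [5], which attributes every linear binomial of an odd cycle with one edge color to a symmetry, needs a further hypothesis. We do not use that theorem.

**Transfer matrices:** Put
$$T(c)=\begin{pmatrix}c&-1\\1&0\end{pmatrix},\qquad A=T(a),\qquad B=T(b),\qquad D=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$
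For a word $u$, let $T_u$ be the product obtained by substituting $A$ for $\mathsf a$ and $B$ for $\mathsf b$, and let $\tilde u$ be the reversed word. The map $M\mapsto M^*=DM^{\mathsf T}D$ reverses products. It fixes every $T(c)$ and every diagonal matrix, so $T_{\tilde u}=T_u^*$. We will use the identities
$$T(-c)=-DT(c)D,\qquad [A,B]=(b-a)\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad B[M,B]B=[M,B].\tag{2.2}$$
The last one holds for every $2\times2$ matrix $M$, because $[M,B]B+B[M,B]=[M,B^2]=b[M,B]$ and $bI-B=B^{-1}$.

A vector $f$ lies in the kernel of $K(a,b)$ if and only if $(f_{i-1},f_i)^{\mathsf T}=T(K_{ii})(f_i,f_{i+1})^{\mathsf T}$ for all $i$. Hence the kernel has dimension at most two, with equality exactly when $T_w=I$. In that case the values of a kernel vector at two consecutive vertices can be prescribed freely.

## 3. Analysis of linear relations

### 3.1. Relations from friezes

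**Definition 3.1.** A *frieze point* of $\mathcal G$ is a point $z=(a,b)\in\mathbb C^2$ at which $T_w=I$. We put $t_z=a-b$ and $F^z=fg^{\mathsf T}-gf^{\mathsf T}$, where $f,g$ is a basis of $\ker K(z)$ for which the constant $f_ig_{i+1}-f_{i+1}g_i$ equals $1$.

The rows of $F^z$ are nonzero kernel vectors. All adjacent $2\times2$ minors of $F^z$ equal $1$, which is the defining rule of a frieze.

**Proposition 3.2.** *If $z$ is a real frieze point, then $[P,F^z]$ is a relation. That is,*
$$\sum_{i\text{ red}}\ \sum_{j\text{ blue}}F^z_{ij}\,\sigma_{ij}\in I_{\mathcal G}.$$

*Proof.* Since $K(z)F^z=F^zK(z)=0$, we have $[L(t),F^z]=(t-t_z)[P,F^z]$. The left side is orthogonal to all powers of $L(t)$ under the trace form. This gives (2.1). ∎

**Example 3.3.** At $(0,1)$ we have $A^2=B^3=-I$, so this is a frieze point of $w=\mathsf a^4\mathsf b\,\mathsf a^2\mathsf b^2$. The corresponding form is
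$$\sigma_{45}-\sigma_{25}-\sigma_{56}-\sigma_{18}+\sigma_{28}+\sigma_{38}-\sigma_{48}+\sigma_{78}-\sigma_{19}+\sigma_{39}-\sigma_{69}+\sigma_{79}.$$

### 3.2. The coefficients of an arbitrary relation

In this subsection we assume two conditions, where $d\geq 0$ is an integer.

- **(A)** All frieze points are real.
- **(B)** For all sufficiently large real $t$, the eigenvalues of $L(t)$ are simple and at least $t^{-d}$ apart.

By (B), the discriminant of $L(t)$ is a nonzero polynomial, so there are finitely many frieze points. The next lemma is the familiar Lax form of an isospectral deformation.

**Lemma 3.4.** *For every relation $C$ there is a unique skew-symmetric matrix $Z(t)$ over $\mathbb R(t)$ with $[L(t),Z(t)]=C$. Its finite poles lie among the numbers $t_z$.*

*Proof.* The powers of $L$ span an $n$-dimensional space of symmetric matrices over $\mathbb R(t)$, and this space is the commutant of $L$. So $Z\mapsto[L,Z]$ maps the skew-symmetric matrices injectively into the orthogonal complement of this space among symmetric matrices. Source and target both have dimension $\binom n2$, and $C$ lies in the target by (2.1).

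At a pole $t_0$, the leading coefficient of $Z$ is a nonzero skew-symmetric matrix commuting with $L(t_0)$. It is not a polynomial in $L(t_0)$. Hence $L(t_0)$ has a two-dimensional eigenspace, which gives a frieze point. ∎

By Rellich's theorem [8, Chapter II, §6], the eigenvalues $\theta_k(t)$ of $L(t)$ and an orthonormal basis of eigenvectors $\psi_k(t)$ can be chosen real analytic in $t\in\mathbb R$. In this basis,
$$Z=\sum_{k<l}Z_{kl},\qquad Z_{kl}=\frac{\psi_k^{\mathsf T}C\psi_l}{\theta_k-\theta_l}\big(\psi_k\psi_l^{\mathsf T}-\psi_l\psi_k^{\mathsf T}\big).\tag{3.1}$$
A frieze point $z=(a,b)$ determines a unique pair $k<l$ with $\theta_k(t_z)=\theta_l(t_z)=-b$. Let $\operatorname{ord}z$ be the order of vanishing of $\theta_k-\theta_l$ at $t_z$, and let $R_z(C)$ be the residue of $Z_{kl}$ at $t_z$. The map $R_z$ is linear.

**Lemma 3.5.** *Let $z=(\lambda+\lambda^{-1},\mu+\mu^{-1})$ be a frieze point and let $C$ be a relation.*

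1. *We have $R_z([P,F^z])=F^z$.*
2. *If $\operatorname{ord}z=1$, then $R_z(C)$ is a multiple of $F^z$.*
3. *For $i$ in a red interval and $j$ in a blue interval, $R_z(C)_{ij}$ is a linear combination of the functions $i^rj^s\lambda^{\pm i}\mu^{\pm j}$ with $0\le r,s<2\operatorname{ord}z$.*

*Proof.* At $t_z$, the matrix $\psi_k\psi_l^{\mathsf T}-\psi_l\psi_k^{\mathsf T}$ is a multiple of $F^z$. This gives (2). It also gives (1), since $Z=F^z/(t-t_z)$ for the relation $[P,F^z]$.

For (3), write $z=(a,b)$ and $(\Delta f)_i=f_{i-1}+f_{i+1}$. On red vertices, $(\Delta-a)\psi_k=(t-\theta_k-a)\psi_k$, and the scalar factor vanishes at $t_z$. The same holds for $\psi_l$. So applying $(\Delta-a)^{\operatorname{ord}z}$ in the index $i$ removes the pole of $Z_{kl}$ and annihilates its residue. Likewise, $(\Delta-b)^{\operatorname{ord}z}$ annihilates the residue in the index $j$. Solving these two recurrences gives (3). ∎

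Call a pair $(i,j)$ *$r$-deep* if all vertices within distance $r$ of $i$ are red and all vertices within distance $r$ of $j$ are blue.

**Proposition 3.6.** *Under (A) and (B), every relation $C$ satisfies $C_{ij}=\sum_zR_z(C)_{ij}$ at every $(d+1)$-deep pair.*

*Proof.* By (B) and (3.1), the expansion of $Z$ at infinity has the form $\sum_{k\le d}Z^{(k)}t^k$. The coefficient $Z^{(-1)}$ is the sum of the finite residues, which is $\sum_zR_z(C)$. Comparing coefficients in $[tP-H,Z]=C$ gives
$$[P,Z^{(k-1)}]=[H,Z^{(k)}]\quad(k\ge1),\qquad C=[P,Z^{(-1)}]-[H,Z^{(0)}].$$
For $i$ red and $j$ blue we have $[P,M]_{ij}=M_{ij}$, while $[H,M]_{ij}$ involves only $M_{i\pm1,j}$ and $M_{i,j\pm1}$. Starting from $Z^{(d+1)}=0$, induction shows that $Z^{(d-r)}$ vanishes at $r$-deep pairs for $0\le r\le d$. Hence $[H,Z^{(0)}]$ vanishes at $(d+1)$-deep pairs, and $C_{ij}=Z^{(-1)}_{ij}$ there. ∎

## 4. Cycles that need long relations

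We want a frieze point at which $A$ has finite order and $B$ has real eigenvalues different from $\pm1$. Its frieze is then periodic along a red run and exponential along a blue run. To obtain $T_w=I$, we let two long blue runs cancel each other. We must also ensure that no other frieze point can cancel this exponential term.

### 4.1. The construction

Let $\mathcal A=\{2\cos(\pi j/15):1\le j\le14\}$ and $U(a)=\prod_{c\in\mathcal A}(a-c)$. By the Chebyshev recurrence, $A^{15}-U(a)A$ is a scalar matrix, and $A^{15}=\pm I$ for $a\in\mathcal A$. Put
$$\alpha=2\cos\frac{8\pi}{15}\approx-0.209,\qquad \nu=\frac\alpha2,\qquad \beta=\nu+\nu^{-1},\qquad z_0=(\alpha,\beta).$$
Then $T(\alpha)^{15}=I$. The minimal polynomial of $\alpha$ is $\xi^4-\xi^3-4\xi^2+4\xi+1$. It takes the value $1$ at $0$ and at $\pm2$, so $\alpha$ and $\alpha\pm2$ are units of $\mathbb Z[\alpha]$.

For words $x$ and $y$ we write
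$$X=T_{\tilde xx},\qquad Y=T_{y\mathsf b\tilde y}.$$

**Lemma 4.1.** *At the point $z_0$ the following hold.*

1. *The matrices $T_u$, where $u$ ranges over all words, form a group $\Gamma$.*
2. *The matrix $BABA^{14}$ is conjugate in $\Gamma$ to its fourth power.*
3. *There are words $x,y$ with $XY=I$ and $BYB=Y$.*

*Proof.* We pass to the basis $(\nu,1)^{\mathsf T},(-1,-\nu)^{\mathsf T}$. In it, $A=T(\alpha)$ and $B=\operatorname{diag}(\nu,\nu^{-1})$. Both are fixed by $*$, so $T_{\tilde u}=T_u^*$ still holds. Put
$$E(c)=\begin{pmatrix}1&c\\0&1\end{pmatrix},\qquad S=T(0).$$
Then $T(c)=E(c)S$ and $BT(c)B=T(\nu^2c)$. Therefore
$$BABA^{14}=E(\delta),\quad\text{where }\delta=\frac{\alpha(\alpha^2-4)}4,\qquad\text{and}\qquad E(\delta)^4A=T(\alpha^3-3\alpha).$$
Since $\alpha^3-3\alpha=2\cos(8\pi/5)$, we get $((BABA^{14})^4A)^5=I$. So $B^{-1}$, like $A^{-1}$, is represented by a word. This proves (1).

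Let $\mathcal O=\mathbb Z[\nu^2]$. This ring contains $\alpha^2-2$. Four applications of $\xi\mapsto\xi^2-2$ take $\alpha$ to itself, so $\alpha\in\mathcal O$. Then $1/4=\nu^2\alpha^{-2}\in\mathcal O$, and $2$, $\nu$ and $\delta$ are units of $\mathcal O$.

The set $\{c:E(c)\in\Gamma\}$ is an additive group containing $\delta$. Conjugation by $B$ shows that it is closed under multiplication by $\nu^2$, so it contains $\delta\mathcal O=\mathcal O$. Thus $\Gamma$ contains $S=E(-\alpha)A$ and all upper and lower elementary matrices over $\mathcal O$. In particular it contains $\operatorname{diag}(2,1/2)$, which conjugates $E(\delta)$ to $E(\delta)^4$. This proves (2).

For $c\in\{1,\nu\}$, direct multiplication shows that
$$g_c=\begin{pmatrix}1&0\\ \frac1{2c}&1\end{pmatrix}\begin{pmatrix}1&-c\\0&1\end{pmatrix}\in\Gamma\qquad\text{satisfies}\qquad g_c\operatorname{diag}(c,c^{-1})\,g_c^*=S.$$
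Choose $x,y$ with $T_x=g_1^{-1}$ and $T_y=g_\nu$. Then $X=S^{-1}$ and $Y=S$. Since $BSB=S$, this proves (3). ∎

The next lemma uses standard facts about complex algebraic groups [7]. A Zariski closed submonoid is a subgroup, images of homomorphisms are closed, and the identity component is irreducible. Also, every proper normal subgroup of $SL_2(\mathbb C)$ lies in $\{\pm I\}$.

**Lemma 4.2.** *The word $y$ in Lemma 4.1 can be chosen so that, for both signs,*
$$[\,Y\pm X^{-1},B\,]\ne0\quad\text{at every point }(a,\beta)\text{ with }a\in\mathcal A\setminus\{\alpha\}.\tag{4.1}$$

*Proof.* Let $\mathcal N$ be the monoid of words $\rho$ with $T_\rho(z_0)=I$. Replacing $y$ by $\rho y$ changes $Y$ to $T_\rho YT_\rho^*$ and has no effect at $z_0$.

Fix one of the thirteen points $z=(a,\beta)$, and let the group $G_z$ be the Zariski closure of $\{T_\rho(z):\rho\in\mathcal N\}$. We claim that $G_z=SL_2(\mathbb C)$. By Lemma 4.1(1), for every word $u$ there is a word $u'$ with $uu'\in\mathcal N$. The identity $T_uT_\rho T_u^{-1}=T_{u\rho u'}T_{uu'}^{-1}$ shows that conjugation by $T_u(z)$ maps $G_z$ into itself. The matrices $T_u(z)$ are Zariski dense in $SL_2(\mathbb C)$, because $AB^{-1}$ and $B^{-1}A$ are nontrivial upper and lower elementary matrices. So $G_z$ is normal.

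Suppose that $G_z\subseteq\{\pm I\}$. If two words $u,v$ have equal matrices at $z_0$, then $uu',vu'\in\mathcal N$, so their matrices at $z$ agree up to sign. By Lemma 4.1(2), the matrix $BABA^{-1}$ at $z$ is then conjugate to its fourth power up to sign. Its eigenvalues therefore have modulus one. However,
$$\operatorname{tr}(BABA^{-1})=2a\beta-a^2-2=2-(a-\alpha)(a-4/\alpha).$$
Here $|a-\alpha|>0.4$ and $|a-4/\alpha|>17$, so the trace has absolute value greater than $2$. This contradiction proves the claim.

As $g$ ranges over $SL_2(\mathbb C)$, the matrix $gYg^*D=g(YD)g^{\mathsf T}$ ranges over all symmetric matrices of determinant $-1$. So $gYg^*$ takes every value $T(c)$. By (2.2), the two conditions $[gYg^*\pm X^{-1},B]\ne0$ at $z$ therefore define a nonempty open subset of $SL_2(\mathbb C)$.

Finally, take the closure of the image of $\mathcal N$ in $SL_2(\mathbb C)^{13}$. Its identity component is irreducible and, by the claim, projects onto each factor. The thirteen open conditions thus have a nonempty open intersection in that component. This intersection contains the image of some $\rho\in\mathcal N$. ∎

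Fix such words $x,y$, and let $W_2=y\,\mathsf a^{15}\mathsf b\,\tilde y$. We need one adjustment of $x$ to obtain condition (B). Place $W_2$ between two blue vertices. Let $\eta$ be the minimum of $\|QH\phi\|^2$ over all unit eigenvectors $\phi$ of $PHP$ supported on the red vertices of $W_2$. This number depends only on $y$.

We have $\eta>0$. Indeed, on the first red run where $\phi$ is nonzero, it is an eigenvector of a path and so is nonzero at the first vertex. Then $H\phi$ is nonzero at the preceding blue vertex.

Choose a multiple $M$ of $30$ with $8/M<\eta$, and lengthen every red run of $x$ by $M$ letters. This does not change $X$ when $a\in\mathcal A$, so Lemmas 4.1 and 4.2 remain valid. The words $x,y$ and the number $m=2|x|+2|y|+16$ are now fixed and independent of $n$.

**Definition 4.3.** For large $n$, choose a multiple $p$ of $15$ with $p\equiv n\pmod 2$ and $|p-n/2|\le15$. Put $q=(n-p-m)/2=n/4+O(1)$. Let $\mathcal G_n$ be the cycle with word
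$$w=W_1\,\mathsf b^q\,W_2\,\mathsf b^q,\qquad W_1=\tilde x\,\mathsf a^p\,x,\qquad W_2=y\,\mathsf a^{15}\mathsf b\,\tilde y.$$

At $z_0$ we have $T_w=XB^qYB^q=XY=I$, so $z_0$ is a frieze point. A symmetry of $\mathcal G_n$ must preserve the unique longest red run. The only nontrivial candidate reverses $W_2$, which is not a palindrome. Hence $\mathcal G_n$ has no nontrivial symmetry.

### 4.2. The eigenvalues and frieze points of $\mathcal G_n$

**Lemma 4.4.** *For large $n$, the cycle $\mathcal G_n$ satisfies (B) with $d=m+1$.*

*Proof.* Fix $n$ with $p,q>\max(m,M)$. In this proof, implied constants may depend on $n$. Suppose that along a sequence $t\to\infty$ two eigenvalues $\theta,\theta'$ of $L(t)$, counted with multiplicity, differ by less than $t^{-d}$. Let $V_t$ be the plane spanned by their eigenvectors, and put $(a,b)=(t-\theta,-\theta)$. Then
$$\|K(a,b)f\|\le t^{-d}\quad\text{for all unit vectors } f\in V_t.\tag{4.2}$$
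Since $\|H\|\le2$, we may pass to a subsequence on which one of $a,b$ converges and the other has absolute value $t+O(1)$. Call the vertices carrying the second parameter *heavy*. By (4.2), $f=O(t^{-1})$ on heavy vertices.

Let $W$ be an interval that contains at most $m$ heavy vertices and is immediately preceded by $m+1$ heavy vertices. We claim that there are unit vectors $f\in V_t$ that tend to zero on $W$. Choose $f$ to vanish at the first vertex $i$ of $W$, and put $\varepsilon_k=\max_{1\le j\le k}|f_{i-j}|$. By (4.2),
$$\varepsilon_k=O\big(t^{-1}(\varepsilon_{k+1}+t^{-d})\big)\qquad(1\le k\le m+1),$$
so $f_{i-1}=O(t^{-m-1})$. Now apply $f_{j+1}=K_{jj}f_j-f_{j-1}+O(t^{-d})$ along $W$. Only heavy vertices cost a factor of $t$, so $f=O(t^{-1})$ on $W$. This proves the claim.

If red is heavy, take $W$ to be the complement of the block $\mathsf a^p$. Then $f$ tends to zero everywhere, which is impossible.

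So blue is heavy, and $a$ tends to a limit $a_\infty$. Let $\phi$ be any subsequential limit of unit vectors $f\in V_t$. By (4.2),
$$\phi=P\phi,\qquad PH\phi=a_\infty\phi,\qquad bQf\to QH\phi.$$
Multiplying the identity $\phi^{\mathsf T}Kf=(a-a_\infty)\phi^{\mathsf T}f-(QH\phi)^{\mathsf T}f$ by $b$, and using $d\ge2$, gives
$$b(a-a_\infty)\to\|QH\phi\|^2.$$
Apply the claim to $W_2$ and to $W_1$, and pass to a common subsequence. We obtain unit eigenvectors $\phi_1,\phi_2$ of $PHP$, supported on the red vertices of $W_1$ and $W_2$ respectively, with
$$\|QH\phi_1\|^2=\|QH\phi_2\|^2\ge\eta.$$

Every red run of $W_1$ has length at least $M$, and on it $\phi_1$ is a multiple of a sine eigenvector of a path. The square of each end value is therefore at most $2/M$ times the squared norm on that run. Each run has two ends and each blue vertex has two neighbors, so $\|QH\phi_1\|^2\le8/M<\eta$. This is a contradiction. ∎

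**Lemma 4.5.** *For large $n$, every frieze point $z=(a,b)$ of $\mathcal G_n$ is real and satisfies $a=b$ or $a\in\mathcal A$. Moreover $\operatorname{ord}z\le2$, and $\operatorname{ord}z=1$ unless $a=b\in\mathcal A$.*

*Proof.* A rotation of $w$ equals $\Pi\,\mathsf a^{15}\mathsf b$, where $\Pi=\tilde y\,\mathsf b^qW_1\mathsf b^qy$ is a palindrome. If $T_w=I$, then $A^{15}B=T_\Pi^{-1}$ is fixed by $*$, so $[A^{15},B]=0$. By (2.2),
$$(a-b)\,U(a)=0.\tag{4.3}$$
This implication holds over any commutative ring.

Take a kernel vector $f$ with $Pf\ne0$ and $Qf\ne0$. The imaginary part of $\bar f^{\mathsf T}K(z)f=0$ is
$$\operatorname{Im}(a)\|Pf\|^2+\operatorname{Im}(b)\|Qf\|^2=0.$$
Since $a=b$ or $a$ is real, both $a$ and $b$ are real. So (A) holds.

Suppose that $e=\operatorname{ord}z\ge2$, and let $\theta_k,\theta_l$ be the eigenvalues meeting at $z$. At $t_z$ they have a common derivative
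$$\kappa=\|P\psi_k\|^2=\|P\psi_l\|^2.$$
We have $\kappa<1$, since $\psi_k$ and $\psi_l$ cannot both vanish at a blue vertex. Modulo $(t-t_z)^e$, both vectors lie in the kernel of $K(t-\theta_k,-\theta_k)$, and their initial values form an invertible matrix. Thus $T_w=I$ over $\mathbb R[t]/(t-t_z)^e$.

By (4.3), the function $t\,U(t-\theta_k(t))$ vanishes to order at least $e$ at $t_z$. Each of its two factors vanishes to order at most one, because $U$ has simple roots and $1-\kappa\ne0$. Hence $e=2$ and $a=b\in\mathcal A$. ∎

**Lemma 4.6.** *There is a finite set $\mathcal Z$ of points with algebraic coordinates, independent of $n$, with the following properties for large $n$.*

1. *Every frieze point of $\mathcal G_n$ with $a\in\mathcal A$ lies in $\mathcal Z$.*
2. *The only points of $\mathcal Z$ with $b=\pm\beta$ are $\pm z_0$.*
3. *If $(a,\mu+\mu^{-1})\in\mathcal Z$ is a frieze point of $\mathcal G_n$, then $\mu$ is real or a root of unity.*

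*Proof.* At a frieze point with $a\in\mathcal A$ we have
$$B^qYB^q=\pm X^{-1}.\tag{4.4}$$
Taking commutators with $B$ and using (2.2) gives $[Y,B]=\pm[X^{-1},B]$. Let $\mathcal Z$ be the set of points of $\mathcal A\times\mathbb C$ that satisfy this last equation for some sign. It does not depend on $n$, and (1) holds.

The first identity in (2.2) shows that $\mathcal Z=-\mathcal Z$, so (4.1) gives (2). In particular, on each of the fourteen lines and for each sign, the equation is a nontrivial polynomial condition on $b$ with algebraic coefficients. So $\mathcal Z$ is finite and its points are algebraic.

A frieze point violating (3) is real, and there $B$ is conjugate to a rotation of infinite order. Suppose (4.4) holds at this point for two exponents $q$ and $q+r$, with $r>0$. Then $B^rYB^r=\pm Y$, so $Y^{-1}B^{2r}Y=B^{-2r}$. But a rotation other than $\pm I$ is not conjugate to its inverse in $SL_2(\mathbb R)$. So each point of $\mathcal Z$ violates (3) for at most one $q$. Since $q\to\infty$ with $n$, this proves (3). ∎

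### 4.3. Proof of the main theorems

*Proof of Theorem 1.2.* By Lemmas 4.4 and 4.5, Section 3.2 applies to $\mathcal G_n$ with $d=m+1$. All implied constants below are independent of $n$ and of the spanning set.

Write $F=F^{z_0}$. The linear map $R_{z_0}$ is nonzero by Lemma 3.5(1), and $\operatorname{ord}z_0=1$. So every spanning set contains a relation $C$ with
$$R_{z_0}(C)=cF,\qquad c\ne0.$$
By (2.2), $T_w(-z_0)=(-1)^nI$. For odd $n$, the point $-z_0$ is therefore not a frieze point, and we put $c'=0$. For even $n$, it is a frieze point of order one. Its kernel vectors are those at $z_0$ with alternating signs, so $R_{-z_0}(C)_{ij}=c'(-1)^{i+j}F_{ij}$ for some $c'$.

Call a pair $(i,j)$ *good* if $c+c'(-1)^{i+j}\ne0$. For odd $n$, all pairs are good. For even $n$, all pairs in at least one parity class of $i+j$ are good.

**Step I: The coefficients along a diagonal.** Remove $d+1$ vertices from each end of the block $\mathsf a^p$ to obtain an interval $J_1$. Do the same with either block $\mathsf b^q$ to obtain $J_2$. Proposition 3.6 applies throughout $J_1\times J_2$.

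Write the second coordinates of the points of $\mathcal Z$ as $\mu+\mu^{-1}$. Choose a multiple $N$ of $30$ such that $\mu^N=1$ whenever $\mu$ is a root of unity. Let $\Theta$ consist of $1$ and the numbers $\mu^{\pm N}$ for real $\mu$. This is a fixed finite set of positive algebraic numbers.

Partition $J_1\times J_2$ into maximal progressions $(i+Nk,j+Nk)$, $k=0,1,\dots$. There are at most $N(p+q)$ of them, and each consists entirely of good pairs or contains none. We claim that along each progression
$$C_{i+Nk,\,j+Nk}=\sum_{\gamma\in\Theta}f_\gamma(k)\,\gamma^k,\tag{4.5}$$
where the $f_\gamma$ are real polynomials of degree at most $6$.

Indeed, a frieze point $z$ with $a\notin\mathcal A$ has $a=b$ and order one. The entries of $F^z$ then depend only on the difference of the indices, so all these points together contribute a constant. Every other frieze point has order at most two and $\lambda^N=1$. By Lemmas 3.5(3) and 4.6, its contribution has the form (4.5), with bases $\mu^{\pm N}$. Taking real parts makes the polynomials real.

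By Lemma 4.6(2), the bases $\nu^{\pm N}$ arise only from $\pm z_0$. Since $F$ is $N$-periodic in its first index on $J_1$, these points contribute
$$\big(c+c'(-1)^{i+j}\big)F_{i,\,j+Nk}.$$
Row $i$ of $F$ is a nonzero kernel vector, so on $J_2$ it is a nonzero combination of the functions $\nu^j$ and $\nu^{-j}$. Hence, on a good progression, $f_\gamma$ is a nonzero constant for at least one $\gamma\in\{\nu^N,\nu^{-N}\}$.

**Step II: The number of terms.** Consider a sum $\sum f_\gamma(k)\gamma^k$ with distinct positive bases and nonzero real polynomials $f_\gamma$. By Rolle's theorem, it has fewer than $\sum(1+\deg f_\gamma)$ real zeros [10, Part V, Problem 75]. So $C$ has fewer than $7|\Theta|$ zeros on each good progression, and it vanishes at only $O(n)$ good pairs of $J_1\times J_2$.

The two choices of $J_2$ together give $2pq-O(n)=n^2/4-O(n)$ pairs, corresponding to distinct covariances. All of them are good for odd $n$, and at least $n^2/8-O(n)$ are good for even $n$. This proves (1).

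**Step III: The size of the coefficients.** Suppose the form has integer coefficients of absolute value at most $h$. Since $|J_1|>|J_2|$, there is a good progression with $q/N-O(1)$ terms. Choose $\gamma\in\{\nu^{N},\nu^{-N}\}$ such that $f_\gamma$ is a nonzero constant on it.

Fix a nonzero polynomial in $\mathbb Z[\xi]$ that vanishes to order at least $7$ at every element of $\Theta$. Divide out all factors $\xi-\gamma$ and clear denominators. As $\gamma\in\mathbb Q(\alpha)$, this gives a polynomial $\Psi$ with coefficients in $\mathbb Z[\alpha]$. Applying $\Psi$ to the sequence (4.5), with $\xi$ acting as the shift in $k$, produces the numbers
$$e_k=\Psi(\gamma)f_\gamma\,\gamma^k\ne0$$
for $q/N-O(1)$ consecutive values of $k$.

Each $e_k$ is a fixed $\mathbb Z[\alpha]$-linear combination of integers of absolute value at most $h$. So its four conjugates are $O(h)$, and their product is a nonzero integer. It follows that $|e_k|=O(h)$ and $|e_k|^{-1}=O(h^3)$. Comparing the first and last of these numbers gives $|\nu|^{-q}=O(h^4)$.

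Thus $h$ is at least a positive constant times $|\nu|^{-n/16}$. Since $|\nu|^{-1}>9.5>1.15^{16}$, this proves (2) for large $n$. ∎

*Proof of Theorem 1.1.* The upper bounds are Proposition 2.1, and the lower bounds are Theorem 1.2(1). ∎

## 5. Discussion and open problems

Any answer to Question 4.3 of [4] that lists generators must allow quadratically many terms and exponentially large integer coefficients, even with one edge color and two vertex colors. Such generators can still have a short description, as Proposition 3.2 shows.

The word $y$ in our construction comes from a density argument. We have not computed it, nor the constant $c_0$, nor the length from which Theorem 1.2 applies.

For arbitrary colorings, our results determine the order of growth of $s(\mathcal G)$ in the worst case. For odd $n$, they leave the leading constant between $1/4$ and $1/2$.

**Problem 5.1.** Does every colored $n$-cycle satisfy $s(\mathcal G)\le n^2/4+O(n)$? What is the maximum for the uniform vertex colorings considered in [5]?

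We also have no matching upper bound for the coefficients.

**Problem 5.2.** Is the linear part for every two-colored $n$-cycle spanned by integer forms whose coefficients have size $2^{O(n)}$?

## References

1. A. Arroyo, F. Castro and J. Fillman, *On the number of closed gaps of discrete periodic one-dimensional operators*, arXiv:2308.12373.
2. H. S. M. Coxeter, *Frieze patterns*, Acta Arith. 18 (1971), 297–310.
3. M. Cuntz, *A combinatorial model for tame frieze patterns*, arXiv:1711.09687.
4. I. Davies and O. Marigliano, *Coloured graphical models and their symmetries*, arXiv:2012.01905.
5. H. Göbel and P. Misra, *Linear relations of colored Gaussian cycles*, arXiv:2506.23936 (2025).
6. S. Højsgaard and S. L. Lauritzen, *Graphical Gaussian models with edge and vertex symmetries*, J. R. Stat. Soc. Ser. B 70 (2008), 1005–1027.
7. J. E. Humphreys, *Linear Algebraic Groups*, Springer, 1975.
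8. T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, 1976.
9. S. Morier-Genoud, V. Ovsienko, R. E. Schwartz and S. Tabachnikov, *Linear difference equations, frieze patterns, and the combinatorial Gale transform*, Forum Math. Sigma 2 (2014), e22.
10. G. Pólya and G. Szegő, *Problems and Theorems in Analysis II*, Springer, 1976.
11. B. Sturmfels and C. Uhler, *Multivariate Gaussians, semidefinite matrix completion, and convex algebraic geometry*, Ann. Inst. Statist. Math. 62 (2010), 603–638.
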